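# The cost of lifting: Dimension bounds for quadratic liftings of polynomial reaction–diffusion systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of variables that a pointwise quadratic lifting, as used in Lift & Learn, needs for the system $\partial_t s=D\Delta s+f(s)$ with $n$ species and polynomial kinetics of degree $k\ge3$. Let $f$ be generic and $D$ invertible. For fixed $n$, the minimal number has order $k^{n/3}$. For fixed $k$, it has order $n^{\lfloor k/3\rfloor+1}$ when $D$ is a multiple of the identity, and we determine it within a factor of order $n$ otherwise. The lower bounds allow arbitrary smooth lifting maps, nonlinear reverse maps and nonlocal operators. The upper bounds come from explicit constructions. We also show that the $n$-component cubic–quintic Ginzburg–Landau equation needs order $n^2$ pointwise variables near the zero state, although $n+3$ suffice if one variable may depend on the gradient. Finally, we disprove the conjecture of Hemery, Fages and Soliman that a certain sparse system of ordinary differential equations needs exponentially many variables.

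## 1. Introduction

Rewriting a nonlinear model in quadratic form is a useful first step in model reduction [3, 4]. The Lift & Learn method of Qian, Kramer, Peherstorfer and Willcox [1] applies a lifting map to the state at each spatial point and then fits a quadratic reduced model to the lifted data. Every auxiliary variable is one more field to store and approximate. Following Gu [3], the authors of [1] observe that many nonlinearities can be lifted with a number of variables comparable to the original number. They leave open what the minimal number is and how to attain it. In this paper, we address both questions for polynomial reaction–diffusion systems.

For polynomial ordinary differential equations (ODEs), a lifting always exists. If the right-hand side has degree $d_i$ in the $i$-th variable, then $\prod_i(d_i+1)$ auxiliary monomials suffice [5], and the survey [6] reports no better general bound. The algorithms in [7, 8] search for small sets of monomials. The work in [7] proves NP-hardness and conjectures that a specific sparse family needs exponentially many variables, a conjecture listed as open in [6]. With negative powers, one variable per term suffices [8], but such variables are singular where a species vanishes. Alauddin [9] shows on scalar examples that non-monomial variables can do better than monomials. However, these works do not determine how the optimum over all liftings grows with the size of the system.

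For partial differential equations (PDEs), the work in [10] constructs quadratizations of a class of semi-discrete models. The work in [11] proves that polynomial evolution equations in one space dimension can be quadratized when the auxiliary variables may contain spatial derivatives. The function space formulation in [2] also permits maps that are not pointwise. For neither ODEs nor PDEs are we aware of an earlier superlinear lower bound that applies beyond monomial liftings.

Consider a system with $n$ species, diffusion matrix $D$ and kinetics $f$ of degree $k\ge3$, and put

$$m=\lfloor k/3\rfloor+1 .$$

We call $D$ *scalar* if it is a multiple of the identity. This paper contributes:

1. explicit liftings for every $f$, with $O_k(n^m)$ variables for scalar $D$, and with $O_k(n^{m+1})$ or $O_n(k^{n/3})$ variables for arbitrary $D$ (Theorems 1 and 2);
2. the lower bounds $\Omega_k(n^m)$ and $\Omega_n(k^{n/3})$ for all smooth pointwise liftings, when $f$ is generic and $D$ is invertible (Theorem 3);
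3. an explicit equation for which, near the zero state, pointwise liftings need order $n^2$ variables while a gradient-dependent lifting needs only $n+3$ (Theorem 4); and
4. a lower bound $n^{k-1-o(1)}$ for monomial liftings that retain the state, valid for fixed $k$ and almost every $f$, and a polynomial upper bound for sparse $f$ that disproves the conjecture of [7] (Theorems 5 and 6).

Some of our tools are classical. Counting parameters to bound the complexity of a generic polynomial, and splitting exponents into blocks to match the count, follow Paterson and Stockmeyer [12]. The rank reduction in Theorem 3 is the one behind hierarchical tensor formats [13]. The additional work here is to close the constructions under the dynamics, and to show that diffusion confines an arbitrary lifting map to a finite-parameter family.

Section 2 defines liftings. Section 3 gives the constructions, and Section 4 proves the lower bounds. Section 5 treats the Ginzburg–Landau equation and monomial liftings.

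## 2. Quadratic liftings of reaction–diffusion systems

Let $\Omega=\mathbb R^d/\mathbb Z^d$ be a periodic domain and let $\mathcal S\subset\mathbb R^n$ be a nonempty bounded open box. We consider

$$\frac{\partial s}{\partial t}=D\Delta s+f(s),\qquad s(x,t)\in\mathcal S. \tag{1}$$

Here $D\in\mathbb R^{n\times n}$ is constant and $f\in\mathcal P_k^n$, where $\mathcal P_k$ is the space of real polynomials of degree at most $k$ in $s_1,\dots,s_n$. The case $D=0$ is an ODE. A property holds for *generic* $f$ if it holds outside the zero set of a nonzero polynomial in the coefficients of $f$.

**Definition 1.** A map $T:\mathcal S\to\mathbb R^N$ is a *quadratic lifting* of (1) if the following hold for some integer $r\ge2$.

1. $T$ is of class $C^r$, and its Jacobian $J$ is bounded and has rank $n$ everywhere.
2. There are a continuous field $c$, a bounded linear operator $a$ and a bounded bilinear operator $h$, from $C^r(\Omega;\mathbb R^N)$ to $C^0(\Omega;\mathbb R^N)$, such that for every smooth field $s:\Omega\to\mathcal S$ and $w=T\circ s$,
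$$J(s)\big(D\Delta s+f(s)\big)=c+a(w)+h(w,w). \tag{2}$$

We write $N_{\min}$ for the least possible $N$.

This is the notion of [1, Definitions 1 and 2], where $n$ and $N$ are called $d_s$ and $d_w$. Equation (2) is the lifted PDE written by the chain rule, as in [2]. We have made the regularity explicit: $T$ has as many derivatives as the operators use. The rank condition follows from the existence of a differentiable reverse map, and it is the only consequence of that assumption that we need. The state need not be among the lifted variables, and $a$ and $h$ may be nonlocal.

**Example 1.** For $f(s)=(1-|s|^2)s$, the auxiliary variable $\rho=|s|^2$ gives

$$\partial_ts=D\Delta s+(1-\rho)s,\qquad \partial_t\rho=2s\cdot D\Delta s+2(1-\rho)\rho .$$

Thus $N_{\min}\le n+1$ for the cubic Ginzburg–Landau equation.

## 3. Constructing small liftings

Section 3.1 reduces lifting to two closure conditions on a space of polynomials. Sections 3.2 and 3.3 construct such spaces for many species and for high degree, respectively.

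### 3.1. Closure conditions

For a polynomial $\phi$, write $\phi_l=\partial\phi/\partial s_l$. The one exception is $f_l$, which denotes the $l$-th component of $f$. The symbols $\nabla$ and $\Delta$ always denote spatial derivatives, so $\Delta\phi$ means $\Delta[\phi(s(x))]$.

For spaces of polynomials $U$ and $V$, let $UV$, $U\Delta V$ and $\nabla U\cdot\nabla V$ be the real spans of the expressions $\phi\psi$, $\phi\Delta\psi$ and $\nabla\phi\cdot\nabla\psi$ with $\phi\in U$, $\psi\in V$. Let $V^j$ be the span of $j$-fold products. Let $\partial^jV$ and $\partial^{\le j}V$ be the spans of the partial derivatives in $s$ of order $j$ and of order at most $j$. Finally, put

$$F=\operatorname{span}\{f_1,\dots,f_n\},\qquad \mathcal Q(V)=V\Delta V+\nabla V\cdot\nabla V,\qquad \mathcal L\phi=\sum_{l,j}D_{lj}\,\phi_l\,\Delta s_j .$$

**Lemma 1.** *Let $V\supset\mathcal P_1$ be a finite-dimensional space of polynomials. Suppose that every $\phi$ in a spanning set of $V$ satisfies*

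$$\text{(R)}\quad \sum_l\phi_lf_l\in VV,\qquad\qquad \text{(D)}\quad \mathcal L\phi\in\mathcal Q(V).$$

*Then $N_{\min}<\dim V$.*

*Proof.* Extend $1,s_1,\dots,s_n$ to a basis of $V$, and let $T$ consist of the basis elements other than $1$. Each component of the left side of (2) has the form $\mathcal L\phi+\sum_l\phi_lf_l$ with $\phi\in V$. By (R) and (D), it is a polynomial of degree at most two in $w$, $\nabla w$ and $\Delta w$. ∎

These liftings retain the state, have a linear reverse map, and use only second-order differential operators. Note that (R) and (D) are immediate if $F\subset V$ and every $\phi_l$ lies in $V$. The next lemma handles cases in which $\phi_l$ is only a product of elements of $V$.

**Lemma 2.** *Let $j\ge1$.*

*(a) If $W$ is a space of polynomials containing $1$, then $W^{2j}\Delta W\subset W^{j+1}\Delta W^{j+1}$.*

*(b) If $D$ is scalar, then $\mathcal L\mathcal P_{2j}\subset\mathcal Q(\mathcal P_j)$.*

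*Proof.* Given factors $z_i$, write $z_S=\prod_{i\in S}z_i$ and define

$$A_i=z_{\{i\}^c}\,\Delta z_i,\qquad G_{il}=z_{\{i,l\}^c}\,\nabla z_i\cdot\nabla z_l\quad(i\ne l).$$

The product rule gives

$$z_{S^c}\,\Delta z_S=\sum_{i\in S}A_i+\sum_{i,l\in S,\ i\neq l}G_{il}. \tag{3}$$

(a) Take $z_0,\dots,z_{2j}\in W$. We must show that $A_0$ lies in $\mathcal Z=W^{j+1}\Delta W^{j+1}$. The expression (3) lies in $\mathcal Z$ whenever $t=|S|$ is $j$ or $j+1$.

Let $\bar A$, $\bar G$ and $\bar G_0$ be the averages of $A_i$, $G_{il}$ and $G_{0i}$ over nonzero indices. Averaging (3) over sets of size $t$ that omit $0$ gives $t(\bar A+(t-1)\bar G)$. The two values of $t$ show that $\bar A,\bar G\in\mathcal Z$. Averaging over sets that contain $0$ then gives $A_0+2(t-1)\bar G_0\in\mathcal Z$ for both values of $t$. Hence $A_0\in\mathcal Z$.

(b) Let $D=\kappa I$, and write a monomial as $\phi=z_1\cdots z_{2j}$ with $z_i\in\{1,s_1,\dots,s_n\}$. Put $\Gamma=\sum_{i\ne l}G_{il}$. Then $\mathcal L\phi=\kappa(\Delta\phi-\Gamma)$. Expanding $\Delta(z_Sz_{S^c})$ for one set of size $j$ shows that $\Delta\phi\in\mathcal Q(\mathcal P_j)$. Moreover,

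$$\sum_{|S|=j}\nabla z_S\cdot\nabla z_{S^c}=\binom{2j-2}{j-1}\Gamma ,$$

so $\Gamma\in\mathcal Q(\mathcal P_j)$. ∎

### 3.2. Many species

The lifted variables will be monomials of degree about $k/3$, their products with the kinetics, and derivatives of the kinetics of order up to about $k/3$.

**Theorem 1.** *Let $k\ge3$ and $m=\lfloor k/3\rfloor+1$. For every $f\in\mathcal P_k^n$ and scalar $D$, including $D=0$,*

$$N_{\min}\le(3m+1)\binom{n+m}{m}.$$

*For arbitrary $D$, the bound holds with an additional factor $n+1$.*

*Proof.* We have $m\ge2$ and $k\le3m-1$. Define $E\phi=\sum_{l,j}D_{lj}s_j\phi_l$, an operator that does not raise degrees. Put $\varepsilon=0$ for scalar $D$ and $\varepsilon=1$ otherwise, and set

$$V_0=\mathcal P_m+\mathcal P_{m-1}F+\partial^{\le m-1}(F+EF),\qquad V=\mathcal P_\varepsilon V_0. \tag{4}$$

Then $\dim V\le(n+1)^\varepsilon\dim V_0$ and

$$\dim V_0\le\binom{n+m}{m}+3n\binom{n+m-1}{m-1}\le(3m+1)\binom{n+m}{m}.$$

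We verify (R) and (D) for three kinds of elements, which together span $V$.

*Case 1: $\phi\in\mathcal P_{m+\varepsilon}$ or $\phi\in\mathcal P_\varepsilon\,\partial^{\le m-2}(F+EF)$.* Every $\phi_l$ lies in $V$, so both conditions hold.

*Case 2: $\phi\in\mathcal P_\varepsilon\,\partial^{m-1}(F+EF)$.* Here $\deg\phi\le k-m+1+\varepsilon\le2m+\varepsilon$. Therefore $\phi_lf_l\in\mathcal P_{m+\varepsilon}(\mathcal P_{m-1}F)$, which gives (R). Condition (D) follows from Lemma 2(b) if $\varepsilon=0$, and from Lemma 2(a) with $W=\mathcal P_1$ if $\varepsilon=1$. In both cases we take $j=m$.

*Case 3: $\phi=ug$, where $g\in F$ and $u$ is a monomial of degree $t\le m+\varepsilon-1$.* Condition (R) follows from

$$\phi_lf_l=(u_lg)f_l+g_l(uf_l).$$

For (D), we have $\mathcal L\phi=\sum_{l,j}D_{lj}(u_lg)\Delta s_j+u\mathcal Lg$, and the sum lies in $V\Delta V$. It remains to treat $u\mathcal Lg$.

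Suppose that $D=\kappa I$. Then $\mathcal Lg=\kappa\Delta g-\kappa\sum_l\nabla g_l\cdot\nabla s_l$ and $\kappa\sum_ls_l\nabla g_l=\nabla(Eg-\kappa g)$. Hence

$$u\mathcal Lg=\kappa u\Delta g-\kappa\sum_l\nabla g_l\cdot\nabla(us_l)+\nabla u\cdot\nabla(Eg-\kappa g)\in\mathcal Q(V).$$

For arbitrary $D$, Euler's identities $\sum_is_iu_i=tu$ and $\sum_is_i\nabla u_i=(t-1)\nabla u$ give

$$u\Delta s_j=\sum_is_i\big[\Delta(u_is_j)-s_j\Delta u_i\big]-(t-1)\big[\Delta(us_j)-s_j\Delta u\big].$$

Multiplying by $D_{lj}g_l$ and summing over $l$ and $j$ yields

$$\begin{aligned}u\mathcal Lg={}&\sum_{i,l,j}D_{lj}(s_ig_l)\Delta(u_is_j)-\sum_i(s_iEg)\Delta u_i\\&-(t-1)\sum_{l,j}D_{lj}\,g_l\,\Delta(us_j)+(t-1)(Eg)\Delta u .\end{aligned}$$

Every term lies in $V\Delta V$ when $\varepsilon=1$. Lemma 1 completes the proof. ∎

For $k\le4$, the additional factor is unnecessary. The space $\mathcal P_2+F+\partial F$ is then closed under differentiation, so Lemma 1 gives

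$$N_{\min}=O(n^2)\qquad\text{for }k\le4\text{ and every }D. \tag{5}$$

### 3.3. High degree

We now split exponents in an integer base $b\ge2$. Define

$$A=\{tb^p:0\le t\le3b,\ 0\le p\le2\},\qquad R=\{tb^p+\varepsilon:0\le t,p\le2,\ 0\le\varepsilon\le1\},$$

where $t,p,\varepsilon$ are integers. Let $X$ and $M$ be the spans of the monomials with exponent vectors in $A^n$ and $R^n$, respectively. Then $\dim X=O_n(b^n)$ and $\dim M\le18^n$. Let $Y$ be the space of polynomials of degree at most $3b^2$ in each variable. Division of exponents by $b$ shows that $Y\subset XX$.

**Lemma 3.** *For every polynomial $g$ and index $j$, we have $(gX)\Delta s_j\subset(gM)\Delta X$ and $Y\Delta s_j\subset X\Delta X$.*

*Proof.* Fix an exponent vector $\gamma$ and put $\sigma=\gamma+e_j$. For integer vectors $0\le\nu\le\sigma$, define

$$\Psi(\nu)=s^{\sigma-\nu}\Delta s^\nu=s^\sigma\Big[\sum_i\nu_i\frac{\Delta s_i}{s_i}+\sum_{i,l}\nu_i(\nu_l-\delta_{il})\frac{\nabla s_i\cdot\nabla s_l}{s_is_l}\Big].$$

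This is an identity of rational functions in $s,\nabla s,\Delta s$, and its right side has degree at most two in $\nu$. Suppose that each set $C_i\subset\{0,\dots,\sigma_i\}$ either has three elements or equals $\{\delta_{ij}\}$. Lagrange interpolation in each coordinate expresses $\Psi(e_j)=s^\gamma\Delta s_j$ as a real linear combination of the $\Psi(\nu)$ with $\nu\in\prod_iC_i$.

For the first inclusion, let $\gamma_i=tb^p\in A$. Take $C_i=\{t,t-1,t-2\}b^p$ if $t\ge2$, and $C_i=\{\delta_{ij}\}$ otherwise. In both cases $\nu_i\in A$ and $\sigma_i-\nu_i\in R$. Now multiply by $g$.

For the second inclusion, let $\gamma_i\le3b^2$ and $t=\lfloor\gamma_i/b\rfloor$. Take $C_i=\{t,t-1,t-2\}b$ if $t\ge2$, and $C_i=\{\delta_{ij}\}$ otherwise. Then $\nu_i\in A$ and $0\le\sigma_i-\nu_i\le3b$, so $\sigma_i-\nu_i\in A$. ∎

**Theorem 2.** *There is a constant $C_n$, depending only on $n$, such that $N_{\min}\le C_nk^{n/3}$ for every $k\ge2$, every $f\in\mathcal P_k^n$ and every $D$.*

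*Proof.* Take $b=\lceil k^{1/3}\rceil$. Let $M'$ be the span of the monomials $s_l^{b^p-1}$ with $1\le l\le n$ and $0\le p\le2$. Since $tb^p-1=(t-1)b^p+(b^p-1)$, we have $\partial X\subset M'X$. Put

$$F_1=F+\mathbb R,\qquad F_2=M'F_1+\partial F,\qquad G=MF_2 .$$

Then $\partial(XF_1)\subset F_2X$ and $\dim G=O_n(1)$. Elements of $G$ have degree at most $b^3+3b^2\le3b^3$ in each variable.

Write each member of a basis of $\partial G$ as

$$\sum_{\tau\in\{0,\dots,3b\}^n}s^{b^2\tau}y_\tau ,$$

where $y_\tau$ has degree less than $b^2$ in each variable. Let $Y_0$ be the span of all these $y_\tau$. Then $\dim Y_0=O_n(b^n)$, $\partial G\subset Y_0X$ and $MY_0\subset Y$. The space

$$V=XF_1+G+MY_0$$

has dimension $O_n(b^n)$ and contains $\mathcal P_1$, $X$, $F_2$ and $Y_0$. The following inclusions verify (R) and (D), with the last column supplied by Lemma 3.

| $\phi$ lies in | $\phi_l$ lies in | $\phi_lf_l$ lies in | $\phi_l\Delta s_j$ lies in |
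|---|---|---|---|
| $XF_1$ | $F_2X$ | $F_2(XF_1)$ | $G\Delta X$ |
| $G$ | $Y_0X$ | $Y_0(XF_1)$ | $(MY_0)\Delta X$ |
| $MY_0$ | $Y$ | $X(XF_1)$ | $X\Delta X$ |

Lemma 1 gives the result. ∎

## 4. Lower bound analysis

The maps and operators in Definition 1 range over infinite-dimensional spaces, so their parameters cannot be counted directly. Section 4.1 shows that every lifting map solves a differential equation with finitely many coefficients. Section 4.2 derives the lower bounds from this equation.

### 4.1. Structure equations

Let $H$ denote the second derivative of $T$. At each point of $\mathcal S$, it is a symmetric bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^N$.

**Lemma 4.** *Let $T$ be a quadratic lifting of (1). There are a polynomial map $q:\mathbb R^N\to\mathbb R^N$ of degree at most two and a bilinear map $B:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ such that, throughout $\mathcal S$ and for all $\xi,\eta\in\mathbb R^n$,*

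$$Jf=q(T), \tag{6}$$

$$H(\xi,D\eta)=B(J\xi,J\eta). \tag{7}$$

*If $D$ is invertible, then $T$ is of class $C^\infty$.*

*Proof.* Fix $x_0\in\Omega$, and let $\Phi(w)$ be the value of the right side of (2) at $x_0$. Then $\Phi$ is a continuous polynomial map of degree at most two on $C^r(\Omega;\mathbb R^N)$, so its second derivative $\Phi''$ is constant. We identify vectors with constant fields. Applying (2) to constant fields gives (6), with $q$ the restriction of $\Phi$ to $\mathbb R^N$.

Let $p\in\mathcal S$, and let $\psi$ be a smooth scalar function with $\psi(x_0)=0$. As $\varepsilon\to0$,

$$T(p+\varepsilon\psi\xi)=T(p)+\varepsilon\psi J(p)\xi+\tfrac12\varepsilon^2\psi^2H(p)(\xi,\xi)+o(\varepsilon^2)\quad\text{in }C^r. \tag{8}$$

Indeed, the remainder is $\varrho(\varepsilon\psi)$ for a $C^r$ function $\varrho$ of one variable with $\varrho(0)=\varrho'(0)=\varrho''(0)=0$. Its spatial derivatives of order at most $r$ are combinations, with fixed smooth coefficients, of the terms $\varepsilon^j\varrho^{(j)}(\varepsilon\psi)$, $j\le r$. Each such term is uniformly $o(\varepsilon^2)$.

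For the field $s=p+\varepsilon\psi\xi$, the left side of (2) at $x_0$ is exactly

$$J(p)f(p)+\varepsilon\,\Delta\psi(x_0)\,J(p)D\xi. \tag{9}$$

Choose a smooth $\varphi$ with $\varphi(x_0)=0$ and $|\nabla\varphi(x_0)|^2=\frac12$, so that $\Delta(\varphi^2)(x_0)=1$. Apply $\Phi$ to (8) and compare with (9). The first-order terms for $\psi=\varphi^2$ give

$$JD\eta=\Phi'(T)[\varphi^2J\eta]. \tag{10}$$

The second-order terms for $\psi=\varphi$ give, after polarization,

$$\Phi'(T)[\varphi^2H(\xi,\eta)]=-\Phi''[\varphi J\xi,\varphi J\eta]. \tag{11}$$

Both identities hold at every $p$. Differentiate (10) with respect to $p$ in the direction $\xi$ and use (11):

$$H(\xi,D\eta)=\Phi''[J\xi,\varphi^2J\eta]-\Phi''[\varphi J\xi,\varphi J\eta].$$

This is (7), with $B(v,v')=\Phi''[v,\varphi^2v']-\Phi''[\varphi v,\varphi v']$. If $D$ is invertible, (7) expresses all second derivatives of $T$ as polynomials in its first derivatives. Smoothness follows by induction. ∎

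Assume now that $D$ is invertible. Fix $\xi\in\mathbb R^n$, let $\partial_\xi$ be the directional derivative on $\mathcal S$, and put

$$y=J\xi,\qquad z=JD^{-1}\xi,\qquad Z_j=J\,\partial_\xi^jf .$$

For any smooth vector field $g$ on $\mathcal S$, equation (7) gives $\partial_\xi(Jg)=J\partial_\xi g+B(Jg,z)$. Consequently,

$$\begin{gathered}\partial_\xi T=y,\qquad \partial_\xi y=B(y,z),\qquad \partial_\xi z=B(z,z),\\ Z_0=q(T),\qquad Z_{j+1}=\partial_\xi Z_j-B(Z_j,z).\end{gathered} \tag{12}$$

If $p\in\mathcal S$ and $L$ is a left inverse of $J(p)$, then Taylor's formula reads

$$f(p+\xi)=\sum_{j=0}^k\frac1{j!}\,LZ_j(p). \tag{13}$$

Thus finitely many numbers attached to the lifting determine the kinetics.

### 4.2. Lower bounds for generic kinetics

**Theorem 3.** *Let $k\ge3$ and $m=\lfloor k/3\rfloor+1$. There is a constant $c_k>0$ such that, for every $n$ and generic $f\in\mathcal P_k^n$,*

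$$N_{\min}\ge\left(\frac n9\binom{n+k}{k}\right)^{1/3}\qquad\text{and}\qquad N_{\min}\ge c_k\,n^m$$

*for every invertible $D$ and every box $\mathcal S$. The exceptional set of kinetics depends only on $n$ and $k$.*

*Proof.* If $\alpha<\beta$, any $\beta$ polynomials in $\alpha$ variables are algebraically dependent. The image of a polynomial map $\mathbb R^\alpha\to\mathbb R^\beta$ therefore lies in the zero set of a nonzero polynomial. We apply this fact to each of the finitely many $N\ge n$ below the asserted bounds. The maps we use depend only on $n$, $k$ and $N$.

*First bound.* By (12) and (13), the $n\binom{n+k}k$ coefficients of $f$ are fixed polynomials in the entries of

$$B,\quad q,\quad J(p),\quad J(p)D^{-1},\quad L,\quad T(p),\quad p.$$

Treat all these entries as free parameters. Their number is

$$N^3+N\binom{N+2}2+3nN+N+n\le9N^3 .$$

Hence generic $f$ has no lifting with $9N^3<n\binom{n+k}k$.

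*Second bound.* We count only the parameters that can affect the homogeneous part of $f$ of degree $k$. This part is $LZ_k(p)/k!$, viewed as a function of $\xi$.

Append a constant component $1$ to $T$, put $N'=N+1$, and extend $B$, $q$ and $L$ by zeros. Then $q(T)=Q(T,T)$ for a bilinear map $Q$ on $\mathbb R^{N'}$. Call an expression formed from the symbols $T,y,z$ by the binary operations $B$ and $Q$ a *bracket*. Each step of the recursion (12) increases the number of symbols $y$ or $z$ by one. Hence $Z_k$ is a signed sum of $b_k$ brackets, each with exactly $k$ such symbols. The list of brackets depends only on $k$.

Evaluate one bracket at $p$ and apply $L$. A subexpression containing neither $y$ nor $z$ is a fixed vector. Its product with another subexpression is a linear operation, which we absorb into a neighboring operation. What remains is a binary tree with a linear function of $\xi$ at each of its $k$ leaves, a bilinear map at each branching, and a linear map into $\mathbb R^n$ at the output.

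Regard the output as one more leaf. We obtain a tensor network on a tree with $k+1$ leaves and $k-1$ vertices of degree three. Each leaf carries a matrix with one free index of range $n$. Each edge carries a summation index of range $N'$.

Cut an edge that has $j$ leaves on one side. That side contracts to a matrix with $n^j$ rows, whose columns are indexed by the edge. This matrix is unchanged by right multiplication with a suitable projection of rank at most $n^j$. If the range of the edge exceeds $n^j$, factor the projection through $\mathbb R^{n^j}$ and absorb the two factors into the ends of the edge. This preserves the value of the network and the ranges of all other edges. We may therefore assume that each such edge has range $\min\{N',n^j,n^{k+1-j}\}$.

At a vertex of degree three, let the branches contain $j_1\le j_2\le j_3$ leaves. These numbers sum to $k+1$, so $j_3\ge\lceil(k+1)/3\rceil=m$. The tensor at that vertex has at most

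$$n^{j_1}n^{j_2}N'\le N'n^{k+1-m}$$

entries. The matrices at the leaves have at most $nN'$ entries and obey the same bound.

There are $2k$ vertices in each tree, and $N'\le2N$. The degree-$k$ part of $f$ is thus a fixed polynomial function of at most $4kb_kNn^{k+1-m}$ parameters. It ranges over a space of dimension $n\binom{n+k-1}k\ge n^{k+1}/k!$. The bound follows with $c_k=1/(4k\,k!\,b_k)$. ∎

Combining Theorems 1–3 with (5) and the inequality $\binom{n+k}k\ge k^n/n!$ gives our main conclusion.

**Corollary 1.** *Let $k\ge3$, let $f\in\mathcal P_k^n$ be generic, and let $D$ be invertible.*

*(a) For fixed $n$, $N_{\min}=\Theta_n(k^{n/3})$.*

*(b) For fixed $k$, $N_{\min}=\Theta_k(n^{\lfloor k/3\rfloor+1})$ if $D$ is scalar or $k\le4$. In the remaining cases, $N_{\min}$ lies between constant multiples of $n^{\lfloor k/3\rfloor+1}$ and $n^{\lfloor k/3\rfloor+2}$.*

A local second-order quadratic model in $N$ fields has order $N^3$ coefficients. Part (a) shows that, for fixed $n$, an optimal lifted model has the same number of coefficients as the original generic kinetics, up to a constant factor.

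## 5. Applications

Theorem 3 does not exhibit a hard equation. Section 5.1 gives one for which the quintic lower bound is attained in order. Section 5.2 compares the optimum with the monomial liftings sought by existing algorithms.

### 5.1. Application to the Ginzburg–Landau equation

Consider the $n$-component cubic–quintic equation

$$\frac{\partial s}{\partial t}=D\Delta s+\big(\lambda+\mu|s|^2-|s|^4\big)s,\qquad\lambda,\mu\in\mathbb R. \tag{14}$$

We first prove a rigidity property that holds for any kinetics.

**Lemma 5.** *Let $D$ be invertible and let $T$ be a quadratic lifting. The span $U(p)$ of the $N$ quadratic forms $\xi\mapsto\partial_\xi^2T_i(p)$, where $T_1,\dots,T_N$ are the components of $T$, does not depend on $p\in\mathcal S$.*

*Proof.* Differentiating (7) in the direction $\zeta$ gives

$$T'''(\xi,\zeta,D\eta)=B(H(\xi,\zeta),J\eta)+B(J\xi,H(\eta,\zeta)).$$

The last term is symmetric in $\xi$ and $\zeta$, because the other two terms are. It is also symmetric in $\eta$ and $\zeta$. It is therefore symmetric in all three vectors and equals $B(J\eta,H(\xi,\zeta))$.

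For a constant symmetric matrix $A$, put $v=\sum_{i,j}A_{ij}H(e_i,e_j)$. We obtain

$$\partial_{D\eta}v=B(v,J\eta)+B(J\eta,v).$$

Since $D$ is invertible, $v$ satisfies a homogeneous linear ODE along every segment in $\mathcal S$. If it vanishes at one point, it vanishes everywhere. But $v(p)=0$ exactly when $A$ annihilates $U(p)$. Thus the annihilator of $U(p)$ is independent of $p$, and so is $U(p)$. ∎

**Theorem 4.** *Let $D$ be invertible and $0\in\mathcal S$. Every quadratic lifting of (14) satisfies*

$$N\ge\frac{(n+1)(n+2)}6-1 .$$

*If $D$ is also scalar, then $N_{\min}\le\frac72(n+1)(n+2)$, so $N_{\min}=\Theta(n^2)$.*

*Proof.* The upper bound is Theorem 1 with $k=5$. For the lower bound, let $U$ be the space from Lemma 5 and put $U'=U+\mathbb R|\xi|^2$. Define the space of cubic forms

$$\mathcal I=\operatorname{span}\{\xi_i\,\omega(\xi):1\le i\le n,\ \omega\in U'\},\qquad\dim\mathcal I\le n(N+1).$$

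We show that $\mathcal I$ contains every cubic form.

Let $\mathcal H$ consist of the smooth functions $\phi$ on $\mathcal S$ for which the form $\xi\mapsto\partial_\xi^2\phi(p)$ lies in $U'$ at every $p$. It contains $1$, $|s|^2$ and the components of $T$. Because $U'$ does not depend on $p$, the space $\mathcal H$ is closed under partial differentiation. It is also closed under $\theta=\sum_ls_l\,\partial/\partial s_l$, since $\partial_\xi^2\theta=(\theta+2)\partial_\xi^2$.

For $\phi\in\mathcal H$, we have $\partial_\xi^3\phi(0)=\sum_l\xi_l\,\partial_\xi^2\phi_l(0)\in\mathcal I$. Each term in the Leibniz expansion of $\partial_\xi^3(\phi\psi)$ puts at least two derivatives on one factor. Hence the cubic Taylor term at $0$ of every element of the product span $\mathcal H\mathcal H$ lies in $\mathcal I$. This span is itself closed under partial differentiation.

For (14), equation (6) reads

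$$|s|^4\,\theta T=(\lambda+\mu|s|^2)\,\theta T-q(T).$$

The components of the right side lie in $\mathcal H\mathcal H$. Apply a left inverse of $J(0)$. Since $\theta T=J(0)s+O(|s|^2)$, the space $\mathcal H\mathcal H$ contains, for each $i$, a smooth function $|s|^4s_i+O(|s|^6)$. Its derivative with respect to $s_j$ and $s_l$ has cubic Taylor term

$$8\xi_i\xi_j\xi_l+4|\xi|^2(\delta_{jl}\xi_i+\delta_{il}\xi_j+\delta_{ij}\xi_l).$$

The second summand lies in $\mathcal I$ by definition. Therefore $\xi_i\xi_j\xi_l\in\mathcal I$ for all $i,j,l$, and $n(N+1)\ge\binom{n+2}3$. ∎

This cost comes from the requirement that the lifting be pointwise. Take $D=I$ and define

$$\rho=|s|^2,\qquad\sigma=|s|^4,\qquad\gamma=\sum_i|\nabla s_i|^2 .$$

With the abbreviation $g=\lambda+\mu\rho-\sigma$, direct differentiation gives

$$\begin{aligned}
\partial_ts&=\Delta s+gs,\\
\partial_t\rho&=\Delta\rho-2\gamma+2g\rho,\\
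\partial_t\sigma&=2\rho\Delta\rho-4\rho\gamma+4g\sigma,\\
\partial_t\gamma&=2\sum_i\nabla s_i\cdot\nabla\Delta s_i+2g\gamma+\nabla g\cdot\nabla\rho .
\end{aligned}$$

This system is quadratic in $n+3$ fields. A single gradient-dependent variable, of the kind permitted in [2, 11], thus lowers the dimension from order $n^2$ to order $n$. Without diffusion, the $n+2$ pointwise variables $(s,\rho,\sigma)$ already suffice.

### 5.2. Application to monomial liftings

A lifting is *monomial* if its components are monomials and include $s_1,\dots,s_n$. The next argument iterates the counting of pairwise products used in [8, 9].

**Theorem 5.** *Let $k\ge3$ and let $D$ be arbitrary. Suppose that the $n\binom{n+k}k$ coefficients of $f$ are linearly independent over $\mathbb Q$, as holds for almost every $f$. Every monomial lifting, even with negative integer exponents, satisfies*

$$(N+1)^{j+1}\ge\binom{n+j(k-1)}{n}\qquad\text{for all }j\ge1. \tag{15}$$

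*In particular, $N=\Omega_n(k^{n/2})$ and, for $n\ge2$, $N=\Omega_k\big((n/\log n)^{k-1}\big)$.*

*Proof.* Let $\Lambda\subset\mathbb Z^n$ consist of $0$ and the exponent vectors of the lifting. Let $c_{l,\gamma}$ be the coefficient of $s^\gamma$ in $f_l$. Take $0\ne\alpha\in\Lambda$ and a nonnegative integer vector $\beta$ with $|\beta|\le k-1$. The coefficient of $s^{\alpha+\beta}$ in $\sum_l\alpha_ls^{\alpha-e_l}f_l$ is $\sum_l\alpha_lc_{l,\beta+e_l}$, which is nonzero. By (6), $\alpha+\beta\in\Lambda+\Lambda$.

By induction, $e_1+\beta_1+\dots+\beta_j$ is a sum of $j+1$ elements of $\Lambda$ for any such vectors $\beta_i$. Indeed, the preceding sum is nonzero, so it has a nonzero summand to which $\beta_j$ can be added. The sums $\beta_1+\dots+\beta_j$ take $\binom{n+j(k-1)}n$ values, which proves (15).

Taking $j=1$ gives the first consequence. For the second, take $j=\lceil\log n\rceil$ and $K=j(k-1)$. Then $n^{1/(j+1)}\le e$, and

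$$N+1\ge(n/K)^{K/(j+1)}\ge\big(n/(eK)\big)^{k-1}. \qquad∎$$

The space $\mathcal P_{k-1}$ satisfies Lemma 1, so the exponent $k-1$ is sharp. For scalar $D$, Theorem 1 lowers it to $\lfloor k/3\rfloor+1$, a strict improvement for every $k\ge4$. For example, almost every quintic ODE needs $n^{4-o(1)}$ monomials but only $O(n^2)$ polynomials. For almost every system of fixed degree $k\ge4$ and large $n$, formula (4) thus gives a polynomial quadratization smaller than the best monomial one, as sought in [8, Section 8].

Sparse systems behave differently.

**Theorem 6.** *Suppose that the degrees of the distinct monomials occurring in $f$ sum to at most $\ell$, where $\ell\ge n$. Then (1) has a monomial lifting with nonnegative exponents and $O(\ell^6)$ variables, for every $D$. If $D=0$, then $O(\ell^4)$ variables suffice.*

*Proof.* Write each monomial of $f$ as a word in the letters $s_1,\dots,s_n$. Let $W$ be the span of $1$, the letters, and the monomials given by contiguous subwords of these words. Then $F\subset W$ and $\dim W\le1+n+\ell(\ell+1)/2$.

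Deleting one letter from a contiguous subword leaves two contiguous subwords, possibly empty. Hence $\partial W\subset W^2$, and so $\partial(W^j)\subset W^{j+1}$. For $j\ge2$ and $\phi\in W^j$, this gives

$$\sum_l\phi_lf_l\in W^{j+2}\subset W^jW^j .$$

If $D=0$, Lemma 1 applies to $V=W^2$. In general take $V=W^3$. Then $\mathcal LV\subset W^4\Delta W\subset W^3\Delta W^3$ by Lemma 2(a). Both spaces have monomial bases. ∎

Hemery, Fages and Soliman [7, Conjecture 1] conjectured that quadratizing

$$\frac{\mathrm ds_i}{\mathrm dt}=s_{i+1}^2+\prod_{j=1}^ns_j^2,\qquad i=1,\dots,n,\quad s_{n+1}=s_1,$$

with $s_i(0)=1$, requires a number of variables exponential in $n$. Theorem 6 applies with $\ell=4n$. It gives a quadratization by $O(n^4)$ monomials, valid for every initial condition, so the conjecture is false.

## 6. Conclusions

The number of lifted fields is a basic cost of any method that learns quadratic models from lifted data. For generic polynomial reaction–diffusion systems with invertible diffusion, we have determined its order of growth in the degree. We have also determined its order of growth in the number of species when the diffusion is scalar or the degree is at most four. Already for generic cubic kinetics, no pointwise lifting keeps the dimension proportional to that of the state. The Ginzburg–Landau example shows that gradient-dependent variables can avoid such a cost.

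Several questions remain. For nonscalar $D$ and fixed $k\ge5$, our bounds differ by a factor of order $n$. Theorems 3 and 4 require invertible diffusion, so they do not cover ODEs or models with a non-diffusing species, such as the FitzHugh–Nagumo system in [1]. Finally, our bounds concern exact liftings on an open set of states. They do not bound the dimension of a reduced model that need only approximate a given family of trajectories.
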